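# Exact Trade-offs Between Mistakes and Queries in Online Selective Sampling of Thresholds and Unions of Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Yang (2021) proposed studying the optimal trade-off between mistakes and label queries on a noise-free iid stream of length $T$. We determine this trade-off, with its leading constants, when both costs are of order $\log T$. We do so for thresholds in the worst case over targets, and for unions of $k$ intervals asymptotically for each fixed target. If the marginal distribution is known, the feasible constants form a region with a closed form. If it is unknown, they form a strictly smaller region, given by a recursion of secretary type. The smaller region also bounds the distribution-free performance on every class of infinite Littlestone dimension.

The advantage of knowing the marginal is unbounded. For thresholds with a budget of $\log_2T$ expected queries, the minimax expected number of mistakes is asymptotic to $(\log_2T)^{3/2}/(12\sqrt{\ln\ln T})$ with this knowledge, and to $(\log_2T)^2/(32\ln\ln T)$ without it. We also show that the algorithm of Hanneke and Yang for unions of intervals can make polynomially many mistakes in expectation, contrary to its stated guarantee, and we replace it.

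## 1 Introduction

A learner that predicts the labels of a stream, and pays for each label it inspects, can exchange queries for mistakes. Hanneke and Yang (2021), henceforth HY, began the study of the optimal rate of exchange. Their distribution-free results locate the optimal curve up to a factor of $\log T$ in the number of queries. For the classes on which selective sampling works best, however, both costs are themselves of order $\log T$. The shape of the curve then lies in the leading constants and in lower-order terms.

The basic case is a threshold on the line. A query is most useful near the middle of the interval of consistent thresholds, but the learner makes mistakes while it waits for such a point. At time $t$ this interval has mass of order $1/t$, so it contains few of the earlier points. A learner that does not know the marginal therefore has only a rough idea of where the middle is, however long the stream has run. We compute the cost of both effects, with lower bounds that hold for all randomized algorithms.

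### 1.1 Definitions

We use the model of HY. The points $X_1,X_2,\ldots$ are iid with law $\mathcal P$, and $Y_t=f^\star(X_t)\in\{-1,1\}$ for a target $f^\star$ in a known class $\mathcal H$. In round $t$, a possibly randomized algorithm $\mathcal A$ sees $X_t$, predicts $Y_t$, and may then query $Y_t$. It receives no other feedback.

Let $\mathcal M_T(\mathcal A;f^\star,\mathcal P)$ and $\mathcal Q_T(\mathcal A;f^\star,\mathcal P)$ be the expected numbers of mistakes and queries in $T$ rounds. Omitting $f^\star$, or both $f^\star$ and $\mathcal P$, denotes the supremum over the omitted arguments.

A pair $(a,b)$ is *attained* if the expected mistakes are at most $(a+o(1))\ln T$ and the expected queries are at most $(b+o(1))\ln T$. We use this in three senses.

- *Distribution-free:* one algorithm satisfies the bounds for $\mathcal M_T(\mathcal A)$ and $\mathcal Q_T(\mathcal A)$.
- *Distribution-dependent:* for each $\mathcal P$, some algorithm satisfies them for $\mathcal M_T(\mathcal A;\mathcal P)$ and $\mathcal Q_T(\mathcal A;\mathcal P)$.
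- *Target-dependent:* one algorithm satisfies them for each fixed $(f^\star,\mathcal P)$, on which the $o(1)$ may depend. In the variant *with known marginal*, the algorithm may depend on $\mathcal P$.

In each case the *feasible region* is the closure of the set of attained pairs.

On $[0,1]$, let $\mathcal H_{\rm thr}$ be the class of thresholds and $\mathcal H_k$ the class of unions of $k$ closed intervals. For $\mathcal H_{\rm thr}$, define
$$q_{\rm free}(T,M)=\inf\{\mathcal Q_T(\mathcal A):\mathcal M_T(\mathcal A)\le M\},$$
$$q_{\rm known}(T,M)=\sup_{\mathcal P}\,\inf\{\mathcal Q_T(\mathcal A;\mathcal P):\mathcal M_T(\mathcal A;\mathcal P)\le M\}.$$
In these two quantities the algorithm may depend on $T$ and $M$. We write $H_n=\sum_{i\le n}1/i$ and $\mathrm{ent}(u)=-u\ln u-(1-u)\ln(1-u)$.

### 1.2 Related Work

**Online Selective Sampling.** The closest work is HY. Their baseline is CAL (Cohn, Atlas, and Ladner, 1994), which queries every point whose label is not yet determined, together with its *trivial modifications*, which run CAL on a fixed set of rounds. For thresholds, CAL with the one-inclusion predictor attains $(1,2)$, while the lower bound of HY does not grow with $T$ once one query is allowed.

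More recently, Cui, Mignacco, and Mori (2026) optimize query schedules for a linear classifier under Gaussian design, and Bodini (2026) finds the exact constant for an active ranking algorithm. We know of no earlier determination of the minimax curves studied here.

**Passive and Pool-Based Learning.** Leading constants for passive prediction were studied by Haussler, Littlestone, and Warmuth (1994) and by Li, Long, and Srinivasan (2001). Ben-David, Lu, and Pál (2008) showed that knowing a continuous marginal saves only a constant factor in passive learning of thresholds. Hanneke, Karbasi, Moran, and Velegkas (2024) classified the target-dependent rates of pool-based active learning, where mistakes made during training are not counted.

**Techniques.** Our known-marginal analysis uses the information-gain accounting of Freund, Seung, Shamir, and Tishby (1997). Ramsey's theorem was used to make algorithms comparison-based by Moran, Snir, and Manber (1985), and later by Correa, Dütting, Fischer, and Schewior (2019) and by Alon, Livni, Malliaris, and Moran (2019). Dynamic programming on relative ranks is classical in secretary problems (Chow, Moriguti, Robbins, and Samuels, 1964), and both HY and Sabato and Hess (2018) use secretary rules as subroutines. The passage from minimax bounds to a single hard target is in the spirit of Antos and Lugosi (1998).

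### 1.3 Summary of Main Results

- We determine the distribution-free feasible region $\mathcal R_{\rm free}$ of thresholds. No class of infinite Littlestone dimension does better.
- We determine the distribution-dependent feasible region $\mathcal R_{\rm known}$ of thresholds in closed form.
- We find how many queries beyond binary search thresholds require when $\log T\ll M\le\sqrt T$. Up to an additive constant, the excess has order $\log^2T/M$ for an unknown marginal and $\log^3T/M^2$ for a known one.
- We give a counterexample to Theorem 9 of HY. We then show that the target-dependent feasible region of $\mathcal H_k$ is exactly $2k\,\mathcal R_{\rm free}$, or $2k\,\mathcal R_{\rm known}$ with known marginal.

## 2 Distribution-Free Analysis

The proofs for this section are in Appendix A.

### 2.1 The Feasible Region

The state of the problem turns out to be the number $N$ of gaps into which the unqueried points cut the interval of consistent thresholds. In the following recursion, $\lambda$ is the price of a query relative to a mistake, $\gamma$ is a trial value for the total cost per unit of $\ln T$, and $v(N)$ is the relative cost of state $N$.

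**Definition 1.** Let $\mu_N=\lfloor (N+1)^2/4\rfloor/(N(N+1))$. Fix $\lambda\ge0$ and $\gamma>0$, and set $v(1)=0$. Given $v(1),\ldots,v(N)$, put
$$c_{N,i}=\lambda+\frac{i\,v(i)+(N+1-i)\,v(N+1-i)}{N+1},\qquad 1\le i\le N,$$
and let $v(N+1)$ be the least solution of
$$v(N)+\frac{\gamma}{N+1}-\mu_N=\frac1N\sum_{i=1}^N\min\{v(N+1),c_{N,i}\}.\tag{1}$$
There is no solution exactly when the left side exceeds $\frac1N\sum_i c_{N,i}$, and we then say that the recursion *halts* at $N$. Let $g(\lambda)$ be the infimum of those $\gamma$ for which it halts, and define
$$\mathcal R_{\rm free}=\{(a,b)\in[0,\infty)^2:\ a+\lambda b\ge g(\lambda)\text{ for all }\lambda\ge0\}.$$

The value $g(\lambda)$ is finite, because the recursion halts at $N=1$ if $\gamma>1+2\lambda$.

**Theorem 2.** *The distribution-free feasible region of $\mathcal H_{\rm thr}$ is $\mathcal R_{\rm free}$, and the infimum of $a+\lambda b$ over this region is $g(\lambda)$. The distribution-free feasible region of every class of infinite Littlestone dimension is contained in $\mathcal R_{\rm free}$.*

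The next result shows that CAL has the optimal leading constant for thresholds when a query costs at most one mistake. It is suboptimal when a query costs more than two.

**Proposition 3.** *For $0\le\lambda\le1$ we have $g(\lambda)=1+2\lambda$. Also $(4/3,11/6)\in\mathcal R_{\rm free}$, so $g(\lambda)<1+2\lambda$ for $\lambda>2$.*

### 2.2 Approaching Binary Search

Binary search needs about $\log_2(T/M)$ queries to reach error $M/T$. On a stream there is a further cost.

**Theorem 4.** *Let $\mathcal H$ have infinite Littlestone dimension. If $\mathcal M_T(\mathcal A)\le M$ and $\mathcal Q_T(\mathcal A)\le Q$, with $M>0$, then*
$$Q\ln2\ \ge\ \ln\frac{T}{e(1+4M)}+\frac{Q^2}{16M+2Q}.$$

The constant $16$ is optimal.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, whenever $T\ge2$ and $C\ln T\le M\le\sqrt T$, with $\ell=\log_2(T/M)$,*
$$(1-\varepsilon)\frac{\ell^2}{16M}-C\ \le\ \big(q_{\rm free}(T,M)-\ell\big)\ln2\ \le\ (1+\varepsilon)\frac{\ell^2}{16M}+C.$$

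## 3 Distribution-Dependent Analysis

When $\mathcal P$ is known, the optimal strategy is based on querying the middle fraction $w$ of the current interval. For $w\in[0,1]$ and $\rho=(1-w)/2$, define
$$I(w)=\int_\rho^{1-\rho}\mathrm{ent}(u)\,du=\frac w2+\rho^2\ln\rho-(1-\rho)^2\ln(1-\rho),$$
and set $I(w)=1/2$ for $w>1$. Let
$$\mathcal R_{\rm known}=\Big\{(a,b)\in(0,\infty)^2:\ 4a\,I\Big(\frac b{4a}\Big)\ge1\Big\}.$$
This set is closed, and it is convex because $I$ is concave. The proofs for this section are in Appendix B.

**Theorem 6.** *The distribution-dependent feasible region of $\mathcal H_{\rm thr}$ is $\mathcal R_{\rm known}$. The lower bound holds for the uniform distribution.*

This region contains $(1/2,2)$, whereas $a\ge1$ throughout $\mathcal R_{\rm free}$. The two settings also approach binary search at different speeds.

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there is $C$ such that, whenever $T\ge2$ and $C\ln T\le M\le\sqrt T$, with $\ell=\log_2(T/M)$,*
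$$(1-\varepsilon)\frac{\ell^3}{96M^2}-C\ \le\ \big(q_{\rm known}(T,M)-\ell\big)\ln2\ \le\ (1+\varepsilon)\frac{\ell^3}{96M^2}+C.$$

At the query budget of binary search, this difference changes the growth rate of the mistakes.

**Corollary 8.** *Consider algorithms for $\mathcal H_{\rm thr}$ that know $T$ and make at most $\log_2T$ expected queries in the worst case. The minimax expected number of mistakes is*
$$(1+o(1))\frac{(\log_2T)^2}{32\ln\ln T}\quad\text{if }\mathcal P\text{ is unknown,}$$
$$(1+o(1))\frac{(\log_2T)^{3/2}}{12\sqrt{\ln\ln T}}\quad\text{for the worst known }\mathcal P.$$
*Every trivial modification of CAL that meets this budget under the uniform distribution makes at least $\frac14T^{1-1/(2\ln2)}\ge\frac14T^{0.27}$ expected mistakes for some target.*

## 4 Target-Dependent Analysis: Unions of Intervals

Theorem 9 of HY states that their algorithm $\mathrm{UIntActive}_k$ has $O(\log T)$ expected mistakes and queries for every $\mathcal P$ and every $f^\star\in\mathcal H_k$. Until it sees a positive label, that algorithm predicts $-1$ and queries only in rounds $1,2,4,8,\ldots$. These rounds are too sparse.

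**Proposition 9.** *Let $\mathcal P$ be uniform, and let $f^\star$ be positive exactly on $[0,w]$, where $0<w<1/2$. For every $k\ge1$,*
$$\mathcal M_T(\mathrm{UIntActive}_k;f^\star,\mathcal P)=\Omega\big(T^{1+\log_2(1-w)}\big).$$

The exponent is positive, and it tends to $1$ as $w\to0$. The proof in HY bounds the mean of a waiting time of the form $2^Z$ by $2^{\mathbb EZ}$, whereas this mean can be infinite.

Their conclusion that logarithmic costs are possible remains true. We choose the exploratory queries by their empirical ranks, which makes $o(\log T)$ of them sufficient. Break ties among the $X_t$ by independent uniform variables, let $R_t$ be the rank of $X_t$ among $X_1,\ldots,X_t$, and let $s_j=2^{j^3}$. The algorithm takes a threshold algorithm $\mathcal B$ as a subroutine.

**Algorithm: Scout($\mathcal B$)**

0. Start with an empty set $E$ of labeled points and no brackets. In each round $t$, perform Steps 1–4.
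1. If $X_t$ lies in a bracket, pass it to that bracket's copy of $\mathcal B$, and follow its prediction and query decision.
2. Otherwise predict the label of a neighbor of $X_t$ in the sorted set $E$, or $-1$ if $E$ is empty.
3. If $s_j<t\le s_{j+1}$ and, for some $l\le j$, this is the first round in that range with $R_t/t\in(\frac{l-1}j,\frac lj]$, query $Y_t$ and add $(X_t,Y_t)$ to $E$.
4. If Step 3 increased the number of sign changes in $E$, discard all brackets. Make a new bracket between each two consecutive points of $E$ with opposite labels, and start a fresh copy of $\mathcal B$ in it, reversing the labels if necessary.

**Theorem 10.** *For every $k\ge1$, the target-dependent feasible region of $\mathcal H_k$ is $2k\,\mathcal R_{\rm free}$. With known marginal it is $2k\,\mathcal R_{\rm known}$, and the lower bound holds for the uniform distribution. In both cases Scout gives the upper bound.*

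For example, when $\mathcal P$ is unknown, the best guarantee on mistakes plus queries is $(6k+o(1))\ln T$. The proofs are in Appendix C.

## 5 Conclusions

For thresholds and unions of intervals, the logarithmic part of the trade-off is now determined up to its boundary, and it depends on whether the marginal is known. We do not have a closed form for $g(\lambda)$ when $\lambda>1$. It would also be interesting to find the corresponding regions for halfspaces under smooth marginals, where the shape of the version space becomes part of the state.

## A Proofs for the Distribution-Free Analysis

### A.1 Reduction to an Average-Case Problem

Let $\theta,U_1,U_2,\ldots$ be iid uniform on $(0,1)$, with $Y_t=1$ exactly when $U_t>\theta$. A *rule* is a selective sampling algorithm for this problem. We write $m_T$ and $q_T$ for its expected mistakes and queries, averaged also over $\theta$. A rule is *ordinal* if it sees only the relative order of the points and the labels it has queried.

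The *live interval* runs from the largest queried negative point (or $0$) to the smallest queried positive point (or $1$). A round is a *hit* if its point falls in the live interval. The rules we construct query only hits and always predict the more probable label.

For any $\mathcal P$ on $[0,1]$ with distribution function $F$, put $U_t=F(X_t-)+\xi_t\mathcal P(\{X_t\})$, where the $\xi_t$ are independent uniform variables. The $U_t$ are iid uniform. Almost surely $X_t=F^{-1}(U_t)$, and the $U_t$ are ordered as the pairs $(X_t,\xi_t)$ are ordered lexicographically. Thus every algorithm has access to their order, and one that knows $\mathcal P$ has access to their values.

The first lemma uses the standard device of equalizing risks by a random rotation. The first data point supplies the rotation, so $\mathcal P$ need not be known.

**Lemma 11.** *Every ordinal rule yields an algorithm for $\mathcal H_{\rm thr}$, using only the order of the $U_t$, with $\mathcal M_T(\mathcal A)\le m_T+1$ and $\mathcal Q_T(\mathcal A)\le q_T+1$ for all $T$. For any known $\mathcal P$, every rule yields the same bounds on $\mathcal M_T(\mathcal A;\mathcal P)$ and $\mathcal Q_T(\mathcal A;\mathcal P)$.*

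*Proof.* Almost surely, the target labels each $U_t$ by comparing it with a fixed $\theta_0\in[0,1]$. Query $Y_1$, and define
$$\theta'=(\theta_0-U_1)\bmod1,\qquad U'_t=(U_t-U_1)\bmod1\quad(t\ge2).$$
These variables are iid uniform, and the order of the $U_t$ determines the order of the $U_t'$.

Let $\sigma_t=-Y_1\,\mathrm{sign}(U_t-U_1)$. Checking the four values of $(Y_1,\mathrm{sign}(U_t-U_1))$ shows that the label of $U'_t$ with respect to $\theta'$ is $\sigma_tY_t$. Run the rule on the rotated points, multiplying its predictions and the queried labels by $\sigma_t$. ∎

**Lemma 12.** *For all $T$ and $\varepsilon>0$ there is $n$ with the following property. For every algorithm $\mathcal A$ for thresholds on $\{1,\ldots,n\}$, there are a set $S\subseteq\{1,\ldots,n\}$ and an ordinal rule such that, if the points and the threshold are drawn independently and uniformly from $S$, the expected mistakes and queries of $\mathcal A$ in $T$ rounds are within $\varepsilon$ of $m_T$ and $q_T$.*

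*Proof.* Call the earlier predictions, query decisions and revealed labels the *record*. Given $X_1,\ldots,X_t$ and the record, the conditional law of the next prediction and query decision does not depend on the target. Define it arbitrarily for impossible records.

For $t\le T$, color each $t$-subset by the table of these laws over all orderings of the subset and all records, rounding probabilities to precision $\eta$. The number of colors depends only on $T$ and $\eta$. Fix $r\ge T$. If $n$ is large enough, $T$ applications of Ramsey's theorem give a set $S$ of size $r$ whose $t$-subsets have a single color for each $t\le T$.

Let the ordinal rule use, in round $t$, the unrounded table of one fixed $t$-subset of $S$. The threshold and the $T$ points are distinct except with probability at most $(T+1)^2/r$, and given this their order is uniform. The two runs can therefore be coupled to agree except with probability $(T+1)^2/r+4\eta T$. Choose $r$ and $\eta$ to make this at most $\varepsilon/T$. ∎

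We also use a theorem of Shelah, in the form given by Alon et al. (2019). If $\mathcal H$ has infinite Littlestone dimension, then for every $n$ there are $x_1,\ldots,x_n$ and $h_1,\ldots,h_n\in\mathcal H$ with $h_j(x_i)=1$ exactly when $i\ge j$. For such a class, which includes $\mathcal H_{\rm thr}$, Lemma 12 gives for all $\mathcal A,T,\varepsilon$ an ordinal rule with
$$m_T\le\mathcal M_T(\mathcal A)+\varepsilon,\qquad q_T\le\mathcal Q_T(\mathcal A)+\varepsilon.\tag{2}$$

### A.2 The Control Problem

The points $U_1,\ldots,U_t$ cut $(0,1)$ into gaps. Let $N_t$ be the number of gaps in the live interval, so that $N_0=1$. Suppose that $N_{t-1}=N$ and that $U_t$ falls in the $i$th live gap. We then say that the hit has *split* $(i,j)$, where $j=N+1-i$.

**Lemma 13.** *Given everything an ordinal rule has seen before round $t$, with $N_{t-1}=N$, a hit has probability $(N+1)/(t+1)$. Given a hit, $i$ is uniform on $\{1,\ldots,N\}$. Given the split, $Y_t=1$ with probability $i/(N+1)$. Skipping the hit gives $N_t=N+1$. Querying it gives $N_t=i$ if $Y_t=1$, and $N_t=j$ otherwise.*

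*Proof.* Given the order of $U_1,\ldots,U_{t-1}$, exchangeability makes the gap containing $\theta$ uniform. The record has the same likelihood for all live gaps and likelihood zero for the others. So the posterior is uniform on the $N$ live gaps.

The rank of $U_t$ among $\theta,U_1,\ldots,U_t$ is uniform on $t+1$ values, independently of the order of the other variables. The point $U_t$ is positive and in the $i$th live gap when $\theta$ lies in one of the first $i$ live gaps and $U_t$ takes one specified rank. This has probability $i/(N(t+1))$. The corresponding negative event has probability $j/(N(t+1))$. The probabilities in the statement follow, and the transitions follow by counting gaps. ∎

The least possible probability of a mistake at a hit is therefore $\frac1N\sum_i\min\{i,j\}/(N+1)=\mu_N$, and
$$\frac14\le\mu_N\le\frac14+\frac1{4N}.$$
Each hit adds at most one live gap. Hence every ordinal rule satisfies
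$$\mathbb E[\text{hits in }T\text{ rounds}]\le4m_T,\qquad \mathbb EN_T\le1+4m_T.\tag{3}$$

**Lemma 14.** *Suppose that $v(1)=0$, that $v(N)\le C\ln N$ for some $C\ge0$, and that (1) holds with "$\le$" for every $N$. Then $m_T+\lambda q_T\ge\gamma\ln T-O(\ln\ln T)$, uniformly over ordinal rules.*

*Proof.* Let the cost of a round be its mistake indicator plus $\lambda$ times its query indicator. By Lemma 13, the conditional mean of this cost plus $v(N_t)-v(N_{t-1})$ is at least
$$\frac{N+1}{t+1}\Big(\mu_N+\frac1N\sum_i\min\{v(N+1),c_{N,i}\}-v(N)\Big)\ge\frac\gamma{t+1}.$$
Summing over $t$, and using Jensen's inequality and (3), gives
$$m_T+\lambda q_T\ge\gamma(H_{T+1}-1)-C\ln(1+4m_T).$$
This proves the claim if $m_T\le\gamma\ln T$. Otherwise the claim is immediate. ∎

Call an ordinal rule *finite* if its query decision depends only on the split and, for some $K$, it queries every hit in state $K$. Observed at hits, its state is a Markov chain on $\{1,\ldots,K\}$. Let $p_N$ be the fraction of splits that it queries in state $N$.

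**Lemma 15.** *The chain of a finite rule has a unique stationary law $\pi$. Moreover $m_T=a\ln T+O(1)$ and $q_T=b\ln T+O(1)$, where*
$$a=\frac{\sum_N\pi_N\mu_N}{\sum_N\pi_N/(N+1)},\qquad b=\frac{\sum_N\pi_Np_N}{\sum_N\pi_N/(N+1)}.$$

*Proof.* From state $N$, the split $(1,N)$ leads with positive probability to state $1$ if it is queried, and to $N+1$ if it is not. So state $1$ is reachable from every state, and $\pi$ is unique.

The function $\mu_N-a/(N+1)$ has $\pi$-mean zero. It therefore equals $\phi(N)-\mathbb E[\phi(N')\mid N]$ for some function $\phi$, where $N'$ is the next state of the chain. Lemma 13 now gives $m_T=a(H_{T+1}-1)+\phi(1)-\mathbb E\phi(N_T)$. The same argument applies to queries. ∎

*Proof of Theorem 2.* **Lower bound.** Let $0<\gamma<g(\lambda)$, so that the recursion never halts. By (1),
$$v(N)\le\frac12+\lambda+\frac2{N(N+1)}\sum_{i\le N}i\,v(i).$$
Put $d(N)=v(N)-(6\lambda+3)(H_N-1)$. We have the identity $\frac2{N(N+1)}\sum_{i\le N}iH_i=H_{N+1}-\frac12$, whose right side is at most $H_N-\frac16$ for $N\ge2$. It follows that
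$$d(N)\le\frac2{N(N+1)}\sum_{i\le N}i\,d(i)\qquad(N\ge2).$$
Here $d(1)=0$, and the coefficient of $d(N)$ on the right is less than $1$. Induction gives $d(N)\le0$, so $v(N)\le(6\lambda+3)\ln N$.

By Lemma 14 and (2), every pair attained for a class of infinite Littlestone dimension satisfies $a+\lambda b\ge\gamma$. Let $\gamma$ increase to $g(\lambda)$.

**Upper bound.** Suppose that the recursion halts at $K$ for some $\gamma$. Consider the finite rule that queries in states $N<K$ exactly when $c_{N,i}\le v(N+1)$, and always queries in state $K$. For every $N\le K$,
$$v(N)+\frac\gamma{N+1}\ge\mu_N+\lambda p_N+\mathbb E[v(N')\mid N].$$
Averaging under $\pi$ shows that its pair in Lemma 15 satisfies $a+\lambda b\le\gamma$. By Lemma 11 this pair is attained. Thus the infimum of $a+\lambda b$ over the feasible region is $g(\lambda)$.

The feasible region is closed and upward closed, and it is convex because we may choose between two algorithms by an initial coin toss. Any point outside it is strictly separated from it by a linear functional with nonnegative coefficients. Since the region lies in $[0,\infty)^2$, we may increase the coefficient of $a$ slightly, and so take the functional to be $a+\lambda b$. The region therefore equals $\mathcal R_{\rm free}$. ∎

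*Proof of Proposition 3.* The rule that queries every hit stays in state $1$ and has the pair $(1,2)$. Lemma 14 with $\lambda=0$, $\gamma=1$ and $v=0$ gives $a\ge1$ on $\mathcal R_{\rm free}$.

For $\lambda=1$ and $\gamma=3$, use the following function.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $v(N)$ | 0 | 1 | 5/3 | 17/8 | 2.45 | 2.65 | 2.8 | 2.9 | 2.96 | 3 |

For $N=1,2,3,4$, both sides of (1) equal $1,\ 5/3,\ 25/12,\ 2.425$, respectively. For $N\ge5$, the bound $i(3-v(i))\le4$ gives $c_{N,i}\ge4-8/(N+1)\ge v(N+1)$. It remains to check that $v(N+1)-v(N)\ge3/(N+1)-\mu_N$. The right side equals $\frac15,\frac17,\frac5{56},\frac1{18},\frac1{45}$ for $N=5,\ldots,9$, and it is nonpositive afterwards, so this holds.

Hence $a+b\ge3$ on $\mathcal R_{\rm free}$. Together with $a\ge1$, this gives $a+\lambda b\ge1+2\lambda$ for $\lambda\in[0,1]$.

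Finally, consider the rule that queries the splits $(2,2),(2,3),(3,2)$ and every split in state $5$. Its stationary law is proportional to $(1,15,24,20,15)$. Lemma 15 gives $a=24/18$ and $b=33/18$. ∎

### A.3 The Second-Order Term

For a split $(i,j)$ with $n=i+j$, define the *gain* $G(i,j)=H_n-(iH_i+jH_j)/n$. A hit raises $H_N$ by $1/(N+1)$, which contributes $1/(t+1)$ in expectation in round $t$. A query then lowers it by the gain, in expectation. Thus every ordinal rule satisfies
$$\mathbb E\sum_{\text{queried hits by time }T}G=H_{T+1}-\mathbb EH_{N_T}.\tag{4}$$
We use the standard expansion $H_n=\ln n+\gamma_{\rm E}+\frac1{2n}-e_n$, where $\gamma_{\rm E}$ is Euler's constant and $0<e_n<\frac1{12n^2}$. It gives
$$-\frac1{12n^2}\le G(i,j)-\mathrm{ent}(i/n)+\frac1{2n}\le\frac1{12ij}.\tag{5}$$
Pinsker's inequality and the $\chi^2$ bound on relative entropy give
$$\tfrac12(1-2u)^2\le\ln2-\mathrm{ent}(u)\le(1-2u)^2.\tag{6}$$

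*Proof of Theorem 4.* For a split, let $r=ij/n\ge1/2$ and $x=4r/n\le1$. Then $ij\ge4r^2$, so (5) and (6) give
$$\ln2-G\ \ge\ \frac{1-x}2+\frac x{8r}-\frac1{48r^2}\ \ge\ \frac1{8r}-\frac1{48r^2}\ \ge\ \frac1{8r+2}.$$

Consider an ordinal rule, and let $q\le q_T$ be its expected number of queried hits. A query removes $2r$ gaps in expectation, and the total number of gaps removed is at most the number of hits. By (3), $\mathbb E\sum r\le2m_T$, where the sum runs over queried hits. The Cauchy–Schwarz inequality yields
$$q\ln2-\mathbb E\sum G\ \ge\ \mathbb E\sum\frac1{8r+2}\ \ge\ \frac{q^2}{16m_T+2q}.$$
By (3), (4) and Jensen's inequality, $\mathbb E\sum G\ge\ln T-1-\ln(1+4m_T)$.

This proves the stated inequality for $(m_T,q)$. Increasing $m_T$ preserves it. So does increasing $q$, because the derivative of $q^2/(16m_T+2q)$ is at most $1/2<\ln2$. Now apply (2) and let $\varepsilon\to0$. ∎

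*Proof of Theorem 5.* As $C\to\infty$, both $\ell$ and $M/\ell$ tend to infinity uniformly over the stated range. All $o(1)$ terms refer to this limit.

**Lower bound.** Theorem 4 gives $(Q-\ell)\ln2\ge Q^2/(16M+2Q)-\ln(5e)$. In particular $Q\ge\ell-4$, so the fraction is at least $(1-o(1))\ell^2/(16M)$.

**Upper bound.** Fix a small $\eta>0$, and set
$$K=\lfloor8(1-\eta)M/\ell\rfloor,\qquad\delta=K^{-2/3},\qquad T_0=\lceil2KT/(\eta M)\rceil.$$
For large $C$, the integer $K$ is large and $K\le T_0\le T$. The rule queries a hit exactly when $t\le T_0$, $n\ge K$ and $|i-j|\le\delta n$.

Up to time $T_0$, a hit with $n\ge K$ is queried with probability at least $\delta/2$. A query keeps at least $(1-\delta)n/2\ge n/3$ gaps and removes at least as many as this bound. Before the first query, $N_t=t+1$. Hence $N_t\ge K/3$ for all $t\ge K$.

*Queries.* By (5) and (6), every query has gain at least $\ln2-(1+o(1))/(2K)$. By (4) at time $T_0$, the expected total gain is at most
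$$\ln\frac{3(T_0+1)}K\le\ell\ln2+\ln\frac9\eta.$$
Therefore
$$(q_T-\ell)\ln2\le(1+o(1))\frac\ell{2K}+O_\eta(1)=\frac{1+o(1)}{1-\eta}\cdot\frac{\ell^2}{16M}+O_\eta(1).\tag{7}$$

*Mistakes up to $T_0$.* The first $K$ rounds contribute at most $K$. Afterwards $\mu_N\le1/4+1/K$. The later hits with $n<K$ number at most $(1+\delta)K/2$ per query, and the expected number of hits with $n\ge K$ is at most $2q_T/\delta$. The expected total is thus at most
$$K+(1+o(1))Kq_T/8\le(1-\eta+o(1))M.$$

*Mistakes after $T_0$.* Let $n_t=N_t+1$. Up to time $T_0$, the expected change of $n_t$ at a hit is $1$ if $n<K$, and at most $1-\delta n/6\le-1$ otherwise. In both cases Lemma 13 gives
$$\mathbb E[n_t-n_{t-1}\mid n_{t-1}]\le\frac{2K-n_{t-1}}{t+1}.$$
By induction, $\mathbb En_{T_0}\le2K$. For $t>T_0$ we have $\mathbb En_t=\frac{t+2}{t+1}\mathbb En_{t-1}$. The expected number of hits after $T_0$ is therefore at most $2KT/T_0$, and they cause at most $KT/T_0\le\eta M/2$ expected mistakes.

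So $m_T\le M-1$ for large $C$. Lemma 11 and (7) finish the proof, choosing first $\eta$ small and then $C$ large. ∎

## B Proofs for the Distribution-Dependent Analysis

In this appendix, rules see the values $U_t$. Let $L_t$ be the length of the live interval after round $t$. Given the past, $\theta$ is uniform on the live interval, and round $t$ is a hit with probability $L_{t-1}$.

The relative position $u$ of a hit is uniform, and its label is positive with probability $u$. The best prediction therefore errs on a hit with probability $\int_0^1\min\{u,1-u\}\,du=1/4$. A query at position $u$ increases $\ln(1/L)$ by $\mathrm{ent}(u)$ in expectation.

**Lemma 16.** *If a rule has $m_T\le M$ and $q_T\le Q$, then*
$$\ln\frac T{4M}\le4M\,I\Big(\frac Q{4M}\Big).$$

*Proof.* The expected number of hits, $\sum_{t\le T}\mathbb EL_{t-1}$, is at most $4M$. Since $L_t$ is nonincreasing, $\mathbb EL_T\le4M/T$. By Jensen's inequality, $\mathbb E\ln(1/L_T)\ge\ln(T/(4M))$.

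Let $\nu(B)$ be the expected number of queried hits with relative position in $B$. The measure $\nu$ has density at most $4M$ and total mass at most $Q$, and $\mathbb E\ln(1/L_T)=\int\mathrm{ent}\,d\nu$. The function $\mathrm{ent}$ is nonnegative, symmetric and unimodal. The integral is therefore largest when $\nu$ has density $4M$ on the central interval of length $\min\{1,Q/(4M)\}$. ∎

The *window rule* with parameter $w\in(0,1]$ queries a hit exactly when $|u-1/2|\le w/2$.

**Lemma 17.** *Let $0<\zeta<1$ and $Z=(\ln(1/\zeta)+2)/I(w)$. Up to the first time that $L_t\le\zeta$, the window rule makes at most $Z/4$ expected mistakes and $wZ$ expected queries. The expected number of later hits up to time $T$ is at most $\zeta T$, whether or not it continues to query.*

*Proof.* The increments of $\ln(1/L)$ at successive hits are iid with mean $I(w)$. A nonzero increment has density proportional to $e^{-2x}$ on an interval whose left end is at most $\ln2$. The expected overshoot of the level $\ln(1/\zeta)$ is therefore at most $\ln2+1/2<2$.

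By Wald's identity, at most $Z$ hits are needed in expectation. Each is a mistake with conditional probability $1/4$ and a query with conditional probability $w$. Each later round is a hit with probability at most $\zeta$. ∎

*Proof of Theorem 6.* An algorithm for the uniform distribution is a rule, and its average costs are at most its worst-case costs. If it attains $(a,b)$, apply Lemma 16 with $M=(a+\varepsilon)\ln T$ and $Q=(b+\varepsilon)\ln T$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives $(a,b)\in\mathcal R_{\rm known}$.

Conversely, Lemma 17 with $\zeta=1/T$ and Lemma 11 show that $(1/(4I(w)),\,w/I(w))$ is attained. For $(a,b)\in\mathcal R_{\rm known}$, the choice $w=\min\{1,b/(4a)\}$ makes this pair coordinatewise at most $(a,b)$. ∎

*Proof of Theorem 7.* We use $o(1)$ as in the proof of Theorem 5, together with the expansion $I(w)=w\ln2-w^3/6+O(w^5)$.

**Lower bound.** Lemma 16 and $I(w)\le w\ln2$ give $Q\ge\ell-2$. If $Q\ge2\ell$, the claim is immediate. Otherwise $Q/M=o(1)$, and Lemma 16 gives
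$$(Q-\ell)\ln2\ge(1-o(1))\frac{Q^3}{96M^2}-\ln4.$$
Substituting $Q\ge\ell-2$ on the right proves the claim.

**Upper bound.** Fix a small $\eta>0$. Use the window rule with $w=\ell/(4(1-\eta)M)$, and stop querying once $L_t\le\eta M/(2T)$. For large $C$, Lemma 17 gives
$$m_T\le(1-\eta+o(1))M+\eta M/2\le M-1$$
and
$$(q_T-\ell)\ln2\le(1+o(1))\frac{\ell w^2}6+O_\eta(1)=\frac{1+o(1)}{(1-\eta)^2}\cdot\frac{\ell^3}{96M^2}+O_\eta(1).$$
Now apply Lemma 11. ∎

*Proof of Corollary 8.* The budget $Q\le\log_2T$ is equivalent to $(Q-\ell)\ln2\le\ln M$. Fix $x>0$.

For $M=x(\log_2T)^2/\ln\ln T$, we have $\ell^2/(16M)\sim\ln\ln T/(16x)$ and $\ln M\sim2\ln\ln T$. By Theorem 5, for large $T$ the budget suffices if $x>1/32$ and fails if $x<1/32$.

For $M=x(\log_2T)^{3/2}/\sqrt{\ln\ln T}$, we have $\ell^3/(96M^2)\sim\ln\ln T/(96x^2)$ and $\ln M\sim\frac32\ln\ln T$. By Theorem 7, the critical value is $x=1/12$.

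Finally, suppose that a trivial modification passes $n$ of the first $T$ points to CAL. With uniform $\mathcal P$ and uniform $\theta$, its expected number of queries is $\sum_{t\le n}2/(t+1)\ge2\ln((n+2)/2)$. The budget therefore forces $(n+2)/2\le T^{1/(2\ln2)}$. Up to time $T$ the live interval has expected length at least $2/(n+2)$, so the expected number of mistakes is at least $T/(2(n+2))$. ∎

## C Proofs for the Target-Dependent Analysis

*Proof of Proposition 9.* At most $1+\log_2T$ of the first $T$ rounds are powers of two. With probability at least $(1-w)^{1+\log_2T}$, all their labels are negative. On this event the algorithm makes no other queries and always predicts $-1$. The points in the remaining rounds are independent of the event, so
$$\mathcal M_T\ge w\,(T-1-\log_2T)\,(1-w)^{1+\log_2T}.\qquad∎$$

*Proof of Theorem 10.* **Upper bound.** Fix $\mathcal P$ and $f^\star$, and pass to the variables $U_t$ of Appendix A.1. Since $F^{-1}$ is monotone, $f^\star\circ F^{-1}$ agrees almost everywhere with a step function that has at most $2k+1$ pieces, of positive length and alternating sign. Let $\omega$ be the length of the shortest piece. Let $\tau$ be the first time at which $E$ contains a point from every piece.

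We first show that $\mathbb E\tau<\infty$. For $j\ge4/\omega$, the middle half of each piece contains a cell $(\frac{l-1}j,\frac lj]$. The ranks $R_t$ are independent and uniform, so for $t>s_j$ each cell receives $R_t/t$ with probability at least $1/(2j)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb P(|R_t/t-U_t|\ge\omega/4)\le2e^{-t\omega^2/8}.$$
If every cell is visited during $(s_j,2s_j]$ and no such deviation occurs in that range, then $\tau\le2s_j$. Hence
$$\mathbb P(\tau>2s_j)\le je^{-s_j/(2j)}+2s_je^{-s_j\omega^2/8}.$$
Since $s_{j+1}\le s_j^8$, the series $\sum_js_{j+1}\mathbb P(\tau>2s_j)$ converges, which proves that $\mathbb E\tau<\infty$.

The number of sign changes in a nonempty $E$ equals the number of jumps of the step function exactly when $E$ meets every piece. The brackets therefore never change after round $\tau$. There are at most $2k$ of them, each contains exactly one jump, and all later predictions outside them are correct. Given the history up to $\tau$, each copy of $\mathcal B$ faces a fresh threshold problem whose points are iid uniform on its bracket.

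Take $\mathcal B$ from Lemma 11, or a mixture of such algorithms, attaining $(a,b)$ uniformly over thresholds. Step 3 makes at most $(\log_2T)^{2/3}$ queries by time $T$. Thus Scout satisfies
$$\mathcal M_T\le\mathbb E\tau+2k(a+o(1))\ln T,$$
$$\mathcal Q_T\le\mathbb E\tau+(\log_2T)^{2/3}+2k(b+o(1))\ln T.$$
By the proofs of Theorems 2 and 6, the pairs attained by such $\mathcal B$ are dense in $\mathcal R_{\rm free}$ and $\mathcal R_{\rm known}$, respectively.

**Lower bound.** Let $\mathcal R$ be the relevant one of the two regions, and let $(a,b)\in[0,\infty)^2\setminus\mathcal R$. By separation, as in the proof of Theorem 2, there are $\lambda\ge0$ and $\gamma,\gamma'$ with
$$a+\lambda b<\gamma<\gamma'<\inf_{(a',b')\in\mathcal R}(a'+\lambda b').$$
Call mistakes plus $\lambda$ times queries the *cost*, and fix an algorithm $\mathcal A$. It suffices to find one pair $(f^\star,\mathcal P)$, with $\mathcal P$ uniform in the known-marginal case, for which the expected cost is at least $2k\gamma\ln T-O(1)$ at infinitely many times $T$.

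*Step 1: a hard prior.* For all large $n$, there is a prior on threshold problems under which every algorithm has expected cost at least $\gamma'\ln n$ in $n$ rounds.

With known marginal, take the uniform marginal and a uniform threshold. The claim is immediate for a rule with $m_n\ge\gamma'\ln n$. Otherwise $\Lambda=\ln(n/(4m_n))\ge(1-o(1))\ln n$, and Lemma 16 says that $(m_n,q_n)/\Lambda\in\mathcal R_{\rm known}$. The claim follows from the choice of $\gamma'$.

With unknown marginal, apply Lemma 14 with a trial value in $(\gamma',g(\lambda))$, as in the proof of Theorem 2. By Lemma 12, on a sufficiently long finite chain, every randomized algorithm has expected cost at least $\gamma'\ln n$ for some threshold and the uniform distribution on some subset. There are finitely many such instances and finitely many deterministic $n$-round algorithms. The minimax theorem therefore supplies the prior.

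*Step 2: planting $2k$ copies.* Let $J_1<\cdots<J_{2k}$ be disjoint closed intervals of positive length, which we call *zones*. Prescribe a mass of at least $p>0$ for each zone, and fix the marginal outside them.

Place an independent draw from the prior in each zone, reversing the labels in the even zones. In the discrete case, put the chain in the interior of the zone and the jump strictly away from the chain points. The resulting target is in $\mathcal H_k$, and its labels outside the zones do not depend on the draws.

Restricted to one zone, $\mathcal A$ is a randomized algorithm for the instance planted there, since the arrival times and all the other data are independent of that instance. Let $T=\lceil2n/p\rceil$. By the Chernoff bound, a zone receives fewer than $n$ points by time $T$ with probability at most $e^{-n/4}$. The expected cost by time $T$ is therefore at least
$$2k\big(\gamma'\ln n-(1+\lambda)ne^{-n/4}\big).$$
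Since $\ln T=\ln n+O(1)$, there are arbitrarily large $T$ for which some draw has expected cost at least $2k\gamma\ln T$.

*Step 3: a single instance.* Apply Step 2 repeatedly, obtaining instances $(f_i,\mathcal P_i)$ and times $T_i$ with $T_{i+1}\ge2T_i$. After stage $i$, shrink each zone to a closed subinterval of positive length that contains the jump of $f_i$. Let $f^\star\in\mathcal H_k$ have its $2k$ endpoints in the intersections of the nested zones.

With known marginal, let every $\mathcal P_i$ and $\mathcal P$ be uniform, and give the shrunken zones total length at most $T_i^{-2}$. Then $\mathcal P(f^\star\ne f_i)\le T_i^{-2}$.

With unknown marginal, start with all the mass in the zones, and choose the shrunken zones to avoid the finite support of $\mathcal P_i$. Form $\mathcal P_{i+1}$ from $(1-T_i^{-2})\mathcal P_i$ by dividing the remaining mass equally among the new zones. The $\mathcal P_i$ converge in total variation to a distribution $\mathcal P$ within distance $2T_i^{-2}$ of $\mathcal P_i$. Moreover, $f^\star=f_i$ on the support of $\mathcal P_i$.

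In both cases, the first $T_i$ labeled points under $(f^\star,\mathcal P)$ and under $(f_i,\mathcal P_i)$ can be coupled to agree except with probability $2/T_i$. The cost in $T_i$ rounds is at most $(1+\lambda)T_i$. Hence, for every $i$,
$$\mathcal M_{T_i}(\mathcal A;f^\star,\mathcal P)+\lambda\,\mathcal Q_{T_i}(\mathcal A;f^\star,\mathcal P)\ge2k\gamma\ln T_i-2(1+\lambda).$$
So $\mathcal A$ does not attain $(2ka,2kb)$. ∎
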